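# Lower Bounds for Facility Location Problems with Outliers: the Lasserre Hierarchy and the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The natural linear programs for facility location and $k$-median with outliers have unbounded integrality gaps. Charikar, Khuller, Mount and Narasimhan get around this by guessing part of the optimum, or by discarding extra outliers. We determine how fast the Lasserre (sum-of-squares) hierarchy closes these gaps, when the assignment constraints are written as equalities and nothing is guessed. For metric facility location with $\ell$ outliers, the worst gap at level $t$ is $\Theta(1+\ell/t^2)$, and it is $(1+o(1))\,\ell/(4t^2)$ when $1\ll t\ll\sqrt\ell$. For metric $k$-median with outliers on $n$ points, it is $\Omega(1+n/t^2)$, already on the line, and $O(1+n\log^2 n/t^2)$. We also show that $k$-center with outliers in the Euclidean plane, with centers at input points, is NP-hard to approximate within $2-\epsilon$. This is optimal.

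## 1 Introduction

We are given $n$ points with metric distances $c_{ij}$, and we may leave up to $\ell$ of them unserved. Points may coincide. In *robust facility location* we pay $f_i$ to open a facility at point $i$, and each served client pays its distance to an open facility. In *robust $k$-median* the facilities are free, but only $k$ may be opened. In *robust $k$-center* we open $k$ facilities and pay only the largest distance.

These problems were introduced by Charikar, Khuller, Mount and Narasimhan [4], who found that the linear relaxations of the first two have unbounded gaps. Their 3-approximation for facility location therefore guesses the most expensive optimal facility. Their $k$-median algorithm discards $(1+\gamma)\ell$ outliers and loses a factor of about $4(1+1/\gamma)$. The facility location factor has since dropped to 2 [10] and to about 1.519 [19], and true constant factors are known for $k$-median [5, 12].

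Can a stronger relaxation replace the guess and the extra outliers? The standard candidate is the Lasserre hierarchy [17, 18], whose level $t$ is a semidefinite program of size $n^{O(t)}$. We show that it needs polynomially many levels, and we find its rate of convergence.

To cover bicriteria algorithms, we let the integral solution discard $\ell+\Delta-1$ outliers while the relaxation discards $\ell$. Here $\Delta\ge1$ is an integer, and $\Delta=1$ gives the ordinary integrality gap. Throughout the paper,
$$\lambda=1+\ell/\Delta .$$

### 1.1 Robust Facility Location and $k$-Median Results

**Robust facility location:** At every level $t\ge1$ the worst ratio is $\Theta(1+\lambda/t^2)$. It equals $(1+o(1))\lambda/(4t^2)$ when $t\to\infty$ and $t^2/\lambda\to0$ (Theorems 3.1 and 4.1). Thus the single guess of [4] is worth $\Theta(\sqrt\ell)$ levels.

**Robust $k$-median:** The ratio can be $\Omega(\lambda/t^2)$ for $O(\ell+\Delta)$ points on a line (Theorem 3.2). An analysis against level $t$ therefore cannot improve the factor $1/\gamma$ of [4] beyond order $1/(\gamma t^2)$. The ordinary gap on $n$ points can be $\Omega(1+n/t^2)$, and it is always $O(1+n\log^2n/t^2)$ (Theorem 4.2).

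These results concern the hierarchy applied to the feasible regions in Section 2. The lower bounds do not cover relaxations to which a guessed bound on the objective is added as a constraint.

### 1.2 Robust $k$-Center Results

For Euclidean instances, [4] gives a factor of 3 and a hardness of 1.822, inherited from Feder and Greene [8]. A factor of 2 is now known in every metric [3]. When centers must be input points, Mentzer's planar hardness of about 1.93 [20, 6] applies even without outliers. With outliers we raise it to the optimal $2-\epsilon$ (Theorem 5.1).

### 1.3 Related Work

We know of no earlier Lasserre bounds for the two min-sum problems. Kolliopoulos and Moysoglou [11] prove Sherali–Adams gaps for capacitated facility location. Kurpisz, Leppänen and Mastrolilli [14, 15] prove unbounded Lasserre gaps for minimum knapsack and for a scheduling problem.

The closest work is by Kurpisz [13] and by Kurpisz, Potechin and Wirth [16]. They show that the single inequality $u_1+\dots+u_K\ge1/W$ has Lasserre rank roughly $\sqrt K$. Our $k$-median example embeds this inequality, and we give a direct proof of the gap that we need. The sharp constant for facility location needs a second construction. The upper bounds must handle arbitrary metrics.

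## 2 Relaxations

The variable $y_i$ opens facility $i$, the variable $x_{ij}$ assigns client $j$ to it, and $r_j$ makes $j$ an outlier. All variables lie in $[0,1]$. The constraints are
$$x_{ij}\le y_i,\qquad \sum_i x_{ij}+r_j=1, \tag{2.1}$$
$$\sum_j r_j\le \ell. \tag{2.2}$$
For facility location we minimize $\mathrm{cost}=\sum_i f_iy_i+\sum_{ij}c_{ij}x_{ij}$. For $k$-median we add $\sum_i y_i\le k$ and drop the facility costs. These are LP3 and LP4 of [4], with an equality in (2.1). The equality only strengthens the relaxation, so our lower bounds also hold without it.

A *level-$t$ solution* is a linear functional $\tilde E$ on polynomials of degree at most $2t+2$ with the following properties.

1. $\tilde E[1]=1$, and $\tilde E[g^2]\ge0$ whenever $\deg g\le t+1$.
2. $\tilde E$ vanishes on multiples of the equalities, and on multiples of $v^2-v$ for each variable $v$.
3. $\tilde E[hg^2]\ge0$ for each inequality $h\ge0$ of the program, whenever $\deg g\le t$.

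Let $\mathrm{Las}_t$ be the least value of $\tilde E[\mathrm{cost}]$. Let $\mathrm{OPT}_{\ell'}$ be the integral optimum with at most $\ell'$ outliers.

## 3 Lower Bounds

Both examples use a true probability distribution on 0/1 points. All of these points are feasible except one, which costs nothing and violates only (2.2). So we need only verify property 3 for (2.2). We do this by expressing the value of $g$ at the bad point through its values at feasible points.

We use symmetrization [22]. If $g$ has degree at most $t$ in the indicator vector of a set, then its average over the sets of size $m$ is a polynomial in $m$ of degree at most $t$.

### 3.1 Two extrapolation formulas

The first formula is a rescaled form of Špalek's dual polynomial for OR [23].

**Lemma 3.1.** *Let $t\ge1$ and $K\ge4t^2$. There are reals $a_1,\dots,a_K$ such that $P(0)=\sum_m a_mP(m)$ for every polynomial $P$ of degree at most $t$, and*
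$$\sum_m|a_m|\sqrt m\le 1+O(t/\sqrt K).$$

*Proof.* Let $H=\lfloor K/(2t^2)\rfloor\ge2$. Interpolate at the nodes $1$, $2H$ and $Hs^2$ for $1\le s\le t$. Thus $a_m=\prod_{m'\ne m}m'/(m'-m)$ at each node $m$, with the product over the other nodes. All other coefficients are zero.

Since $\sum_{m'\neq1}1/m'=O(1/H)$, we have $a_1=1+O(1/H)$. Next,
$$|a_{2H}|=\frac1{2H-1}\prod_{s\le t}\frac{s^2}{|s^2-2|}=O(1/H),$$
$$|a_{Hs^2}|=\frac1{Hs^2-1}\cdot\frac2{|s^2-2|}\cdot\frac{2(t!)^2}{(t-s)!\,(t+s)!}=O\!\left(\frac1{Hs^4}\right).$$
Multiplying by $\sqrt m$ and summing gives $1+O(1/\sqrt H)$. ∎

The second formula comes from a discretization argument in the style of Ehlich and Zeller [7]. It uses Bernstein's inequality [24]: a trigonometric polynomial $T$ of degree $N$ satisfies $\max|T'|\le N\max|T|$.

**Lemma 3.2.** *Let $n=\ell+\Delta$ and $N=2t+1$, and suppose that $\sqrt\lambda>\pi N$. There are reals $a'_b$, for the integers $\Delta<b\le n$, such that $P(0)=\sum_b a'_bP(b)$ for every $P$ of degree at most $t$, and*
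$$\sum_b|a'_b|\sqrt{\frac{\Delta}{b-\Delta}}\le\frac{N}{\sqrt\lambda-\pi N}.$$

*Proof.* Given $P$, let
$$\mu=\max_{\Delta<b\le n}\sqrt{(b-\Delta)/\Delta}\;|P(b)|.$$
The function $T(\varphi)=\sin\varphi\cdot P(n\sin^2\varphi)$ is a trigonometric polynomial of degree at most $N$. Let $\tau=\max|T|$. Bernstein's inequality gives $|P(0)|=|T'(0)|\le N\tau$. It also gives $|T(\varphi)|\le N\tau\varphi\le\frac\pi2N\tau\sin\varphi$ on $[0,\pi/2]$. Hence $|P|\le\frac\pi2N\tau$ on $[0,n]$.

By symmetry, $|T(\varphi)|=\tau$ for some $\varphi\in[0,\pi/2]$. Let $b=\lceil n\sin^2\varphi\rceil$, and choose $\psi\in[\varphi,\pi/2]$ with $n\sin^2\psi=b$. Then
$$\sin^2(\psi-\varphi)\le\sin(\psi-\varphi)\sin(\psi+\varphi)=\sin^2\psi-\sin^2\varphi\le1/n,$$
so $\psi-\varphi\le\pi/(2\sqrt n)$. Since $\sqrt b\le\sqrt{(b-\Delta)_+}+\sqrt\Delta$ and $n=\lambda\Delta$,
$$\tau\le\sqrt{b/n}\,|P(b)|+\frac{\pi N\tau}{2\sqrt n}\le\frac{\mu+\pi N\tau}{\sqrt\lambda}.$$
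It follows that $|P(0)|\le\mu N/(\sqrt\lambda-\pi N)$.

This bounds the functional $P\mapsto P(0)$ with respect to a weighted maximum norm on the vectors $(P(b))_b$. Extend the functional to all vectors by the Hahn–Banach theorem. The coefficients of the extension are the required $a'_b$. ∎

### 3.2 Robust facility location

**Theorem 3.1.** *Let $t\ge1$ and $\sqrt\lambda>\pi(2t+1)$. There is an instance of robust facility location with*
$$\frac{\mathrm{OPT}_{\ell+\Delta-1}}{\mathrm{Las}_t}\ \ge\ \frac{\bigl(\sqrt\lambda/(2t+1)-\pi\bigr)^2}{1+O(t/\sqrt\lambda)}.$$

*Proof.* Take $n=\ell+\Delta$ coincident points with $f_i=1$. A solution with at most $n-1$ outliers opens a facility, so $\mathrm{OPT}_{\ell+\Delta-1}=1$.

For a nonempty set $J$ of facilities and a set $S$ of clients, let $\omega(J,S)$ be the 0/1 point that opens $J$, assigns $S$ to the first facility of $J$, and makes everyone else an outlier. Its slack in (2.2) is $|S|-\Delta$. The bad point $\omega_0=\omega(\emptyset,\emptyset)$ opens nothing and has slack $-\Delta$. Let $E_{m,b}$ denote the average over $|J|=m$ and $|S|=b$.

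Let $\deg g\le t$. The value $g(\omega(J,\emptyset))$ has degree at most $t$ in the indicator of $J$. For fixed $J\neq\emptyset$, the value $g(\omega(J,S))$ has degree at most $t$ in the indicator of $S$. Applying Lemma 3.1 with $K=n$, and then Lemma 3.2, gives
$$g(\omega_0)=\sum_{m,b}a_ma'_b\,E_{m,b}[g].$$

Write $\beta_b=\sqrt{\Delta/(b-\Delta)}$, $A=\sum_m|a_m|\sqrt m$ and $B=\sum_b|a'_b|\beta_b$. Define
$$w_{m,b}=AB\,|a_m|\,|a'_b|\,\beta_b/\sqrt m .$$
By Cauchy–Schwarz,
$$\Delta\, g(\omega_0)^2\le\Delta AB\sum_{m,b}\frac{|a_m||a'_b|}{\sqrt m\,\beta_b}E_{m,b}[g^2]=\sum_{m,b}w_{m,b}(b-\Delta)E_{m,b}[g^2].$$

Give $\omega_0$ weight 1, spread weight $w_{m,b}$ uniformly over the points with $|J|=m$ and $|S|=b$, and normalize. The last inequality is exactly property 3 for (2.2). The expected cost is at most $\sum w_{m,b}\,m=(AB)^2$. The two lemmas bound $A$ and $B$ as required. ∎

**Remark:** This instance has ratio at least 1 for every $t$, so the worst ratio is always $\Omega(1+\lambda/t^2)$. Adding a large distant group of clients with a free facility makes the outliers an arbitrarily small fraction of the input.

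### 3.3 Robust $k$-median

We use $4t^2$ copies of the gap example in the appendix of [4], sharing one outlier budget.

**Theorem 3.2.** *Let $t\ge1$, $\lambda\ge8t^2$ and $n\ge5(\ell+\Delta)$. There is an instance of robust $k$-median with $n$ points on a line for which*
$$\mathrm{OPT}_{\ell+\Delta-1}/\mathrm{Las}_t=\Omega(\lambda/t^2).$$

*Proof.* Let $K=4t^2$, $k=2K$ and $W=\lfloor(\ell+\Delta)/K\rfloor\ge2\Delta$. A *group* is a set of coincident points. Each of the $K$ copies has two *heavy* groups of $2W$ points at distance 1 from each other, and one *light* group of $W$ points. Add light groups of size one until there are exactly $\ell+\Delta$ light points. Put any remaining points in the first heavy group of the first copy. Place the groups on a line so that all other distances between groups exceed $W$.

Suppose that a solution has at most $\ell+\Delta-1$ outliers and cost at most $W$. It serves a light point, and light points can be served only from their own group. So some number $a\ge1$ of light groups contain centers. Then at least $a$ heavy groups, holding at least $2aW$ points, contain none. At least $\ell+\Delta-aW$ light points are outliers, so fewer than $aW$ heavy points are outliers. Hence more than $aW$ clients pay at least 1, a contradiction. Thus $\mathrm{OPT}_{\ell+\Delta-1}>W$.

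Fix one candidate center in each group. For a set $J$ of copies, define a 0/1 point $\omega(J)$ as follows.

- In a copy outside $J$, open and serve the two heavy groups.
- In a copy in $J$, open the first heavy group and the light group, and serve all three groups.

All other clients are outliers. This point opens $k$ centers, costs $2W|J|$, and has slack $W|J|-\Delta$ in (2.2). Every variable is an affine function of the indicator of $J$.

Take the $a_m$ from Lemma 3.1, and let $A=\sum_m|a_m|=O(1)$ and $w_m=A|a_m|\Delta/(Wm-\Delta)$. Let $E_m$ denote the average over $|J|=m$. For $\deg g\le t$, Cauchy–Schwarz gives
$$\Delta\,g(\omega(\emptyset))^2\le\Delta A\sum_m|a_m|E_m[g^2]=\sum_mw_m(Wm-\Delta)E_m[g^2].$$
As before, weight 1 on $\omega(\emptyset)$ and weight $w_m$ on the sets of size $m$ give a level-$t$ solution. Its cost is at most $\sum_m 2Wm\,w_m\le4A^2\Delta$. The ratio is therefore $\Omega(W/\Delta)=\Omega(\lambda/t^2)$. ∎

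**Remark:** This solution uses only distances 0 and 1. Forbidding long assignments does not remove the gap.

## 4 Matching Upper Bounds

### 4.1 Overview

The examples above hide a deficit behind rare, expensive events. We remove such events by multiplying $\tilde E$ by a square, an operation known as reweighting [1], and then we round.

Let $\mathcal Z$ be the set of 0/1 points satisfying (2.1). The next lemma lets us verify identities point by point.

**Lemma 4.1.** *If a polynomial of degree at most $2t$ vanishes on $\mathcal Z$, then every level-$t$ solution maps it to zero.*

*Proof.* Let $\deg g\le t-1$. Multiplying the equality in (2.1) by $x_{ij}g^2$ gives
$$\sum_{i'\ne i}\tilde E[(x_{ij}x_{i'j}g)^2]+\tilde E[(x_{ij}r_jg)^2]=0,$$
so each term is zero. Also
$$0\le\tilde E[(y_i-x_{ij})(x_{ij}g)^2]=-\tilde E[(x_{ij}(1-y_i)g)^2]\le0.$$
The squares $g^2$ span all polynomials of degree at most $2t-2$. Hence $\tilde E$ vanishes on the multiples of $x_{ij}x_{i'j}$ and of $x_{ij}(1-y_i)$ up to degree $2t$.

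Eliminate the $r_j$ and reduce by these relations and $v^2=v$. This does not increase the degree. Each remaining monomial describes a partial assignment together with a set of further open facilities, that is, a point of $\mathcal Z$. It equals 1 exactly at the points that dominate this one in the $x$ and $y$ coordinates. So these monomials are linearly independent on $\mathcal Z$, and a polynomial vanishing on $\mathcal Z$ reduces to zero. ∎

Call a function on $\mathcal Z$ *$d$-local* if it depends on at most $d$ items, where an item is one client's assignment or one facility's status. We use two sources of sums of squares, and their products.

**(S1)** A nonnegative $d$-local function is a sum of squares of polynomials of degree at most $d$. Indeed, it is a nonnegative combination of products of at most $d$ factors $x_{ij}$, $r_j$, $y_i$ and $1-y_i$, and each such product equals its own square.

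**(S2)** Suppose that $Z$ and $L-Z$ are sums of nonnegative 1-local functions, and that $P\ge0$ on $[0,L]$ has degree at most $2s$. Then $P(Z)$ is a sum of squares of polynomials of degree at most $s+1$. This follows from Lukács's theorem [24], which writes $P(z)=\sigma_0(z)+z(L-z)\sigma_1(z)$ for sums of squares $\sigma_0,\sigma_1$ of degrees at most $2s$ and $2s-2$.

Our weights come from the Fejér kernel. For odd $N$ and $z=L\sin^2\varphi$, let
$$\Phi(z)=\left(\frac{\sin N\varphi}{N\sin\varphi}\right)^2 .$$
This is the square of a polynomial of degree $(N-1)/2$ in $z$. On $[0,L]$ it satisfies
$$\Phi(0)=1,\qquad0\le\Phi\le1,\qquad z\Phi(z)\le L/N^2,\qquad\Phi(z)\ge\tfrac34\ \text{ for } z\le L/(4N^2). \tag{4.1}$$
The last bound holds because $N\varphi\le\pi/4$ in that range.

### 4.2 Robust facility location

We use the primal-dual algorithm of [4, Section 5.3 and Lemma 5.4], whose guarantee is as follows.

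**Lemma 4.2 ([4]).** *Let $\ell'<n$, and let $F$ be a nonempty set of facilities, each of cost at most $f'$. There are a set $T$ of $\ell'$ clients and numbers $0\le\alpha_j\le q$ such that, with $D=\sum_{j\notin T}\alpha_j$:*

1. *$\sum_j(\alpha_j-c_{ij})_+\le f_i$ for all $i\in F$;*
2. *$\alpha_j=q$ for all $j\in T$, and $q\le D$;*
3. *$\mathrm{OPT}_{\ell'}\le3D+f'$.*

Here $q$ is the stopping time and $T$ is the set of outliers. We have $q\le D$ because some client outside $T$ is connected at time $q$. The conclusions also hold for empty $F$, by taking every $\alpha_j=q=\mathrm{OPT}_{\ell'}$.

**Theorem 4.1.** *Let $N=\max(1,2t-5)$. Every metric instance of robust facility location satisfies*
$$\mathrm{OPT}_{\ell+\Delta-1}\le\left(\sqrt3+\sqrt{2+\lambda/N^2}\right)^2\mathrm{Las}_t .$$

*Proof.* Let $\ell'=\ell+\Delta-1$ and $\Lambda=\mathrm{OPT}_{\ell'}$. We may assume that $\Lambda>0$, and so $\ell'<n$. Fix $0<\epsilon<1$. Let $F$ consist of the facilities of cost at most $f'=(1-\epsilon)\Lambda$, and apply Lemma 4.2. Then $D\ge\epsilon\Lambda/3$. Define
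$$m=\sum_{i\notin F}y_i,\qquad e_j=\sum_{i\notin F}x_{ij},\qquad b=\sum_{j\in T}e_j .$$

At every feasible point of the linear program, item 1 and the inequality $e_j\le m$ give
$$\mathrm{cost}\ge\sum_j\alpha_j(1-r_j-e_j)\ge D(1-m)+q(\Delta-1-b).$$
If $b\le\Delta$, then $\Delta-1-b\ge-b/\Delta$. Since $q\le D$, we get
$$\mathrm{cost}\ge D(1-m-b/\Delta). \tag{4.2}$$
If $b>\Delta$, the right side is negative, so (4.2) holds then too.

Let $Q=\Phi(b)$ with $L=\ell'$. If $\ell'=0$, let $Q=1$. We claim that
$$\tilde E[Q\cdot\mathrm{cost}]\le\tilde E[\mathrm{cost}],\quad\tilde E[Qm]\le\tilde E[m],\quad\tilde E[1-Q]\le\tilde E[m],\quad\tilde E[Qb]\le\frac{\ell'}{N^2}\tilde E[m]. \tag{4.3}$$
If $N=1$ or $\ell'=0$, then $Q=1$, and the claim follows from $b\le\ell'm$. Otherwise $\Phi$ has degree $2(t-3)$, and the first two inequalities follow from (S1) and (S2).

For the other two, suppose that $P(z)=zP_0(z)$ satisfies $0\le P\le M$ on $[0,\ell']$. On $\mathcal Z$ we have
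$$Mm-P(b)=m\,(M-P(b))+P_0(b)\,b(m-1),$$
$$b(m-1)=\sum_{j\in T}\ \sum_{\substack{i,i'\notin F\\ i\ne i'}}x_{ij}y_{i'} .$$
Take $P=1-\Phi$ with $M=1$, and then $P=z\Phi$ with $M=\ell'/N^2$. In both cases (S1) and (S2) express $Mm-P(b)$ as a sum of squares of polynomials of degree at most $t$. This proves (4.3).

If $\tilde E[Q]>0$, then the values $\tilde E[Qv]/\tilde E[Q]$ of the variables $v$ form a feasible point of the linear program, because $Q$ is a square. Applying (4.2) to this point, and using (4.3) and $\ell'/\Delta\le\lambda$, gives
$$\tilde E[\mathrm{cost}]\ge D\left(1-(2+\lambda/N^2)\,\tilde E[m]\right).$$
If $\tilde E[Q]=0$, then $\tilde E[m]\ge1$ and this inequality is trivial.

Finally, $\tilde E[m]\le\tilde E[\mathrm{cost}]/f'$. Substituting for $D$ and $f'$, we obtain
$$\Lambda\le\left(\frac3\epsilon+\frac{2+\lambda/N^2}{1-\epsilon}\right)\tilde E[\mathrm{cost}].$$
The best choice of $\epsilon$ gives the theorem. ∎

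When $t\to\infty$ and $t^2/\lambda\to0$, the bounds of Theorems 3.1 and 4.1 both equal $(1+o(1))\lambda/(4t^2)$.

### 4.3 Robust $k$-median

Here no single variable reveals an expensive event, so we reweight by the cost itself. We begin with a rounding lemma.

Given $U>0$, define the Mettu–Plaxton radius [21] $\rho_j$ by $\sum_{j'}(\rho_j-c_{jj'})_+=U$. Let $G_j$ and $B_j$ be the sets of points within distance $\rho_j$ and $17\rho_j$ of $j$, respectively. The definition and the triangle inequality give
$$U/n\le\rho_j\le U,\qquad|G_j|\ge U/\rho_j,\qquad\rho_j\le\rho_i+c_{ij}.$$

The next lemma is proved by the iterative rounding of Krishnaswamy, Li and Sandeep [12]. We give the proof because our hypotheses differ from theirs.

**Lemma 4.3.** *Suppose that $0\le x_{ij}\le y_i\le1$, $\sum_ix_{ij}\le1$ and $\sum_iy_i\le k$. Suppose also that $x_{ij}=0$ for $i\notin B_j$, and*
$$\sum_{ij}c_{ij}x_{ij}\le2U,\qquad\sum_jc_{ij}x_{ij}\le2Uy_i\ \text{ for all } i .$$
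*Then at most $k$ centers can serve at least $p_0=\sum_{ij}x_{ij}$ clients, all from the support of $x$, at cost $O(U)$. Any one given facility $i_0$ with $y_{i_0}=1$ can be included among the centers.*

*Proof.* For $y_i>0$, the vector $(x_{ij}/y_i)_j$, restricted to its support, lies in the unit cube cut by the inequality $\sum_jc_{ij}z_j\le2U$. Each vertex of this polytope has at most one fractional coordinate, and $c_{ij}\le17U$ on the support. So the vector is a convex combination of indicators of client sets of cost at most $19U$. Call such a set, together with $i$, a *star*. We obtain positive weights $w_s$ on stars that reproduce $x$ and $y$.

Let $F_j$ initially be the set of stars containing $j$, and ignore clients for which it is empty. Let $d_{sj}$ be the distance from $j$ to the center of $s$, rounded up to a power of two if it is nonzero. For the current set $F_j$, let
$$D_j=\max_{s\in F_j}d_{sj},\qquad F_j^-=\{s\in F_j:d_{sj}<D_j\}.$$

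Each client is *partial* or *full*. Some full clients are *leaders*, and the sets $F_j$ of the leaders are disjoint. Initially all clients are partial. If $i_0$ is given, we add a dummy leader at $i_0$ with $D=0$, whose set consists of the stars centered at $i_0$. It is not counted as a client.

Consider the following linear program in $0\le w_s\le1$. Minimize
$$\sum_{j\text{ partial}}\sum_{s\in F_j}d_{sj}w_s+\sum_{j\text{ full}}\Bigl(\sum_{s\in F_j^-}d_{sj}w_s+(1-w(F_j^-))D_j\Bigr)$$
subject to

- (a) $w(F_j)=1$ for each leader $j$, and $\sum_sw_s\le k$;
- (b) $w(F_j)\le1$ for partial $j$, and $w(F_j^-)\le1$ for full $j$;
- (c) $\#\{\text{full clients}\}+\sum_{j\text{ partial}}w(F_j)\ge p_0$.

Its initial value is at most $4U$. Take an optimal vertex, and suppose that the constraint (b) of some client $j$ is tight. If $j$ is partial, make it full. Otherwise replace $F_j$ by $F_j^-$. Then, unless $F_j$ meets the set of another leader $j'$ with $D_{j'}\le D_j$, make $j$ a leader and dismiss all other leaders whose sets meet $F_j$. The vertex remains feasible with the same value. Repeat until no constraint (b) is tight. This ends because each step makes a client full or shrinks a set.

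The polytope given by (a) is a product of simplices and a cube cut by an integer cardinality bound. Its vertices are integral, and adjacent vertices differ by adding, deleting or swapping one star. The final $w$ is a vertex of its intersection with (c), so it is a vertex of this polytope or lies on an edge. Hence at most two stars are fractional. Move to an endpoint that satisfies (c), and open the centers of its stars. At most one fractional star is opened. The dummy leader is never dismissed, so $i_0$ is open.

Serve all full clients, and all partial clients that lie in an opened star. A partial client has $w(F_j)<1$, so that star must be the opened fractional one. Thus (c) counts no client twice, and at least $p_0$ clients are served. The partial ones cost at most $19U$ in total.

A client that is ever a leader with radius $D$ ends within $3D$ of an open center. This is clear if it is never dismissed afterwards. Otherwise it is dismissed by a client of radius at most $D/2$ at distance at most $3D/2$, and induction on the radius applies. Looking at the last update of a full client $j$, we see that $j$ ends within $5D_j$ of an open center.

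If $F_j^-$ contains no fractional star, then $w(F_j^-)=0$, and $j$ contributes $D_j$ to the objective. These full clients cost at most $20U$ in total. Every other full client lies in one of the two fractional stars. For such a star $s$ with center $i$,
$$\sum_{j\in s}D_j\le34\sum_{j\in s}(\rho_i+c_{ij})=34\sum_{j\in s}\bigl((\rho_i-c_{ij})+2c_{ij}\bigr)\le34\cdot39\,U .$$
So the total cost is $O(U)$. ∎

**Theorem 4.2.** *For $n\ge2$ and $t\ge1$, every metric instance of robust $k$-median on $n$ points satisfies*
$$\mathrm{OPT}_\ell\le O(1+n\log^2n/t^2)\,\mathrm{Las}_t.$$

*Proof.* Let $p=n-\ell$, and fix any $\delta>\tilde E[\mathrm{cost}]$. Let $C$ be a large constant.

Suppose first that $t<C\log n$. Take the first moments of $\tilde E$ and delete all assignments longer than $2\delta$. This loses less than half a client. Lemma 4.3 with $U=2\delta n$ gives cost $O(n\delta)$, as required.

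Otherwise, let $N$ be the largest odd integer not exceeding $\min(\sqrt n,\ t/(C\log n))$. Put
$$r=\lceil40\ln n\rceil,\qquad L=16\delta n,\qquad U=4L/N^2\ge64\delta .$$
It suffices to find a solution of cost $O(U)$. All squares used below have degree $O(Nr)$, so they are available at level $t$ when $C$ is large.

*Step 1: suppressing high cost.* Call a pair $(i,j)$ *usable* if $c_{ij}\le16\delta$. Let $Z$ be the total length of the usable assignments, and let $X$ be the number of unusable ones. Then $Z$ satisfies the hypothesis of (S2), $\tilde E[Z]\le\delta$, and $\tilde E[X]\le1/16$.

We amplify $\Phi$ by majority, as in [2]. Define the polynomial
$$Q(z)=\Pr[\mathrm{Bin}(r,\Phi(z))>r/2]^2.$$
On $[0,L]$ it lies between 0 and 1. By (4.1) and Hoeffding's inequality, it is at least $0.9$ for $z\le U/16$ and at most $n^{-10}$ for $z\ge U$. So on $[0,L]$,
$$Q(z)\ge0.9\,(1-16z/U),\qquad(z-U)Q(z)\le Ln^{-10}.$$
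The first inequality and (S2) give $\tilde E[Q(Z)]\ge1/2$. Define $E'[g]=\tilde E[Q(Z)g]/\tilde E[Q(Z)]$. Then $E'[X]\le1/8$.

Call an average of 0/1-valued $(2r+3)$-local functions a *mixture*. For every mixture $A$ we have $E'[A]\ge0$, and $E'[Ah]\ge0$ for each inequality $h\ge0$ of the program. The second inequality above gives
$$E'[AZ]\le U\,(E'[A]+n^{-9}). \tag{4.4}$$

*Step 2: shortening assignments.* Call a usable pair $(i,j)$ *long* if $i\notin B_j$. Given a point of $\mathcal Z$, delete its unusable assignments. If $j$ has a long assignment, sample $r$ clients of $G_j$ uniformly and independently. If one of them was originally assigned into $B_j$, move $j$ to the facility of the first such client. Otherwise delete the assignment of $j$.

Let $x'_{ij}$ be the probability that $j$ ends up assigned to $i$. Let $v_j$ be the fraction of $G_j$ not originally assigned into $B_j$. A long pair $e=(i,j)$ is used and then deleted with probability $A_e=x_{ij}v_j^r$. Both $x'_{ij}$ and $A_e$ are averages of $(r+1)$-local indicators. With $Y=\sum_eA_e$, we have
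$$\sum_{ij}x'_{ij}=\sum_{ij}x_{ij}-X-Y .$$

Let $\theta$ be either the constant 1, or some $A_e$ with $E'[A_e]\ge1/(8n^2)$. Define
$$E''[g]=E'[\theta g]/E'[\theta],\qquad\bar x_{ij}=E''[x'_{ij}],\qquad\bar y_i=E''[y_i].$$
Clients move only to open facilities that are closer than before. Applying (S1) to one client at a time gives $0\le\bar x_{ij}\le\bar y_i\le1$ and $\sum_i\bar x_{ij}\le1$. Together with (4.4), it also gives
$$\sum_{ij}c_{ij}\bar x_{ij}\le E''[Z]\le2U,\qquad\sum_jc_{ij}\bar x_{ij}\le E''[y_iZ]\le U\Bigl(\bar y_i+\frac1{4n^2}\Bigr).$$
Moreover $\sum_i\bar y_i\le k$.

Delete all facilities with $\bar y_i<1/(4n^2)$. This loses at most a quarter of a client. The result satisfies the hypotheses of Lemma 4.3, and
$$\sum_{ij}\bar x_{ij}\ge p-E''[X+Y]-1/4. \tag{4.5}$$
If $E'[Y]\le1/4$, take $\theta=1$. The right side of (4.5) then exceeds $p-1$, and Lemma 4.3 finishes the proof.

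*Step 3: replacing the deleted clients.* Now suppose that $E'[Y]>1/4$. The function $X+Y$ is a sum of at most $n^2$ mixtures. By (4.4),
$$\sum_ec_e\,E'[A_e(X+Y)]\le E'[Z(X+Y)]\le U\,(E'[X+Y]+n^{-7})\le2U\,E'[Y].$$
The pairs with $E'[A_e]\ge1/(8n^2)$ account for at least half of $E'[Y]$. So for one of them, say $e=(i,j)$, the choice $\theta=A_e$ gives
$$E''[X+Y]\le4U/c_e .$$
With this choice $\bar y_i=1$.

We claim that $\bar x$ serves at most half of $G_j$. On $[0,1]$ we have $v^r(1-v)\le v^r/4+(3/4)^r$. By (S2),
$$E''[1-v_j]\le1/4+8n^2(3/4)^r\le3/8.$$
A client of $G_j$ that is served by $x'$ was originally assigned either into $B_j$, or by a usable pair of length more than $16\rho_j$. Hence $\bar x$ serves at most
$$\tfrac38|G_j|+\frac{2U}{16\rho_j}\le\tfrac12|G_j|$$
clients of $G_j$, as claimed.

Let $h=\lceil8U/c_e\rceil$. Since $c_e>17\rho_j$, we have $h\le|G_j|$. Remove from $\bar x$ the $h$ least served clients of $G_j$, which loses at most $h/2$. By (4.5), the remaining solution serves at least $p-h-1/4$ clients. Lemma 4.3 opens $i$ and serves at least $p-h$ of the remaining clients at cost $O(U)$. Serve the $h$ removed clients from $i$. Since $\rho_j<c_e\le U$, this costs at most $h(c_e+\rho_j)\le18U$. ∎

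**Remark:** We do not know whether the factor $\log^2n$ is necessary.

## 5 Robust $k$-Center in the Plane

We use the wire layout of Feder and Greene [8]. The added ingredient is that outliers let us supply candidate centers which need not be covered themselves.

**Theorem 5.1.** *For every $\epsilon>0$, robust $k$-center in the Euclidean plane, with centers chosen among the input points, is NP-hard to approximate within $2-\epsilon$. This holds even if the algorithm may discard $C\ell$ outliers, for any constant $C\ge1$.*

*Proof.* We reduce from vertex cover in a planar graph $G$ of maximum degree three [9]. Fix a small $\eta>0$. Take an orthogonal grid drawing of $G$ of polynomial size [25], and enlarge it by a constant factor depending on $\eta$. Redraw the neighborhoods of its bends and vertices, which have finitely many shapes, so that the following hold.

1. Every edge is a curve of length at least $4/\eta$ and curvature at most $\eta$.
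2. The edges at a vertex begin with straight segments of length 10, at mutual angles of $120^\circ$.
3. Two points of the drawing at distance less than 3 lie either on one edge within arc length 4, or on the initial segments at one vertex.

Divide each edge $e$ into $4h_e+2$ equal arcs of length between $1-\eta$ and 1, for a suitable integer $h_e$. Label the division points alternately *light* and *heavy*, with the vertices of $G$ light. The light points are the vertices of a graph $G'$, obtained by subdividing each edge $e$ with $2h_e$ vertices. The heavy points correspond to the edges of $G'$. The vertex cover numbers satisfy $\mathrm{vc}(G')=\mathrm{vc}(G)+\sum_eh_e$.

Let $\ell$ be the number of light points. Place one input point within $\eta$ of each light point, and $\lfloor C\ell\rfloor+1$ input points within $\eta$ of each heavy point, all with rational coordinates.

If $G'$ has a vertex cover of size $k$, then the corresponding centers cover all heavy groups within radius $1+2\eta$. This leaves at most $\ell$ outliers.

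Conversely, a solution with at most $C\ell$ outliers must reach every heavy group. Suppose that its radius is less than $2-10\eta$. Along one edge, a center then reaches only heavy points at most one step away. On two different edges at a vertex, points that are $a\ge1$ and $b\ge1$ steps from the vertex are at distance at least $(1-\eta)\sqrt{a^2+ab+b^2}$. This exceeds 2 unless $a=b=1$. So the heavy groups reached by any one center correspond to edges of $G'$ with a common endpoint. These endpoints form a vertex cover of size at most $k$.

It is therefore NP-hard to achieve a ratio below $(2-10\eta)/(1+2\eta)$, which exceeds $2-\epsilon$ for small $\eta$. ∎

## References

[1] B. Barak, P. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proc. STOC*, 2017.

[2] H. Buhrman, I. Newman, H. Röhrig and R. de Wolf. Robust polynomials and quantum algorithms. *Theory Comput. Syst.*, 40, 2007.

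[3] D. Chakrabarty, P. Goyal and R. Krishnaswamy. The non-uniform $k$-center problem. *ACM Trans. Algorithms*, 16(4), 2020.

[4] M. Charikar, S. Khuller, D. M. Mount and G. Narasimhan. Algorithms for facility location problems with outliers. In *Proc. SODA*, pages 642–651, 2001.

[5] K. Chen. A constant factor approximation algorithm for $k$-median clustering with outliers. In *Proc. SODA*, 2008.

[6] R. Chen. On Mentzer's hardness of the $k$-center problem on the Euclidean plane. Technical Report TR2021-1001, Dartmouth College, 2021.

[7] H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.*, 86, 1964.

[8] T. Feder and D. H. Greene. Optimal algorithms for approximate clustering. In *Proc. STOC*, 1988.

[9] M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.*, 32, 1977.

[10] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM*, 50, 2003.

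[11] S. G. Kolliopoulos and Y. Moysoglou. Sherali-Adams gaps, flow-cover inequalities and generalized configurations for capacity-constrained facility location. arXiv:1312.0722.

[12] R. Krishnaswamy, S. Li and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In *Proc. STOC*, 2018.

[13] A. Kurpisz. Sum-of-squares bounds via Boolean function analysis. In *Proc. ICALP*, 2019.

[14] A. Kurpisz, S. Leppänen and M. Mastrolilli. On the hardest problem formulations for the 0/1 Lasserre hierarchy. arXiv:1510.01891.

[15] A. Kurpisz, S. Leppänen and M. Mastrolilli. A Lasserre lower bound for the min-sum single machine scheduling problem. arXiv:1511.08644.

[16] A. Kurpisz, A. Potechin and E. Wirth. SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization. In *Proc. ICALP*, 2021.

[17] J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In *Proc. IPCO*, 2001.

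[18] M. Laurent. A comparison of the Sherali-Adams, Lovász-Schrijver, and Lasserre relaxations for 0-1 programming. *Math. Oper. Res.*, 28, 2003.

[19] H. Luo. Exact-quota facility location: a transfer framework and three approximation guarantees. arXiv:2611.18262, 2026.

[20] S. G. Mentzer. Approximability of metric clustering problems. Manuscript, 1988.

[21] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32, 2003.

[22] M. Minsky and S. Papert. *Perceptrons.* MIT Press, 1969.

[23] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[24] G. Szegő. *Orthogonal Polynomials*, Chapter 1. American Mathematical Society, 4th edition, 1975.

[25] L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Comput.*, 30, 1981.
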